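# Tight Bounds for Inversion-Free Linkages in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An agglomerative clustering algorithm repeatedly merges the two clusters that minimize a linkage function. Arutyunova, Großwendt, Röglin, Schmidt and Wargalla showed that complete linkage, like single linkage, can miss the optimal $k$-diameter and $k$-center cost by a factor of $\Omega(k)$. We prove that the same is true of *every* linkage that depends only on the two clusters, up to isometry, and never produces inversions. On points of a line with distances rounded up, some resolution of ties loses a factor of $k$ for the diameter and $k/2$ for the radius. The same method gives $\Omega(k)$ for $k$-median and $\Omega(k^2)$ for $k$-means. If the linkage strictly increases when a constant is added to all distances between the two clusters, then bounds of the same order hold for every resolution of ties, on slightly modified instances.

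Together with known upper bounds, this determines the best worst-case ratio of an inversion-free linkage on at most $n$ points. For both radius and diameter it is $\Theta(\min\{k,\log(n-k+1)\})$, and radius-based complete linkage attains it. We also show that both variants of complete linkage have ratio $\Omega(k)$ in high-dimensional Euclidean space, improving the published lower bound of $\Omega(\sqrt{\log k})$.

**Keywords and phrases** Hierarchical Clustering, Linkage Functions, Inversions, $k$-Center, $k$-Diameter

## 1 Introduction

In the *$k$-diameter* and *$k$-center* problems a finite metric space has to be split into $k$ clusters so that the largest diameter, or the largest radius, is small. A *hierarchical clustering* provides nested solutions for all values of $k$. Nesting itself is cheap: one can compute in polynomial time a hierarchy in which every level is within a factor of 8 of the optimum [6, 8].

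The hierarchies used in practice are usually computed differently. One chooses a *linkage*, which scores pairs of clusters, and keeps merging a pair of smallest score. The scores become the heights in the resulting dendrogram. It is therefore desirable that there are no *inversions*, meaning that a merge never has a smaller score than the one before it. Single, complete, average, weighted average and minimax linkage are inversion-free, and so is Ward's method. The same holds for every *reducible* linkage, which is the class handled by the nearest-neighbor chain algorithm and its parallel version [16, 17].

Arutyunova et al. [3] found that complete linkage, which greedily minimizes the objective, has the same $\Omega(k)$ lower bound as single linkage, which ignores it. This could be a coincidence of two poor choices, or it could be a limit of the approach. We show that it is a limit for all inversion-free linkages. As a consequence, one of the algorithms studied in [3] turns out to be the best possible one in this class, up to a constant factor.

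**Related work.** Dasgupta and Long [8] prove lower bounds of $\Omega(k)$ for single linkage and $\Omega(\log k)$ for complete linkage. The closest work to ours is [3]. It raises the latter bound to $k$ for the diameter and $k/2$ for the radius. It also shows that single linkage is a $2k$-approximation for the diameter, and it proves upper bounds of $O(k)$ and $O(\log(n-k))$ for radius-based complete linkage, also called *minimax linkage* [5]. For diameter-based complete linkage the upper bound of [3] is $O(k^2)$. This was improved to $O(k^{1.59})$ in the journal version and to $O(k^{1.30})$ by Dasgupta and Laber [7]. Average linkage is analyzed in [7, 14]. The lower bounds in these papers concern particular linkages.

In $\mathbb R^d$ with constant $d$, complete linkage is an $O(1)$-approximation [2, 11], and Ward's method is an $O(1)$-approximation for $k$-means on the line [12]. For complete linkage in Euclidean spaces of unrestricted dimension, the best published lower bound we know of is the $\Omega(\sqrt{\log k})$ of Ackermann et al. [2].

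Ackerman and Ben-David [1] study linkages axiomatically. Our definition uses their requirement of representation independence, but our main theorem does not need their monotonicity requirement. New linkages continue to be proposed; see [10] for a recent, non-reducible example.

**Our Results.** Throughout, a linkage may use all distances within the union of the two clusters and the trees by which they were built. It may not use other points or the names of points. We prove the following.

- Every inversion-free linkage has a run with ratio at least $k$ for the diameter and $k/2$ for the radius (Theorem 3). No continuity, monotonicity or computability is assumed. The bound persists if the algorithm is allowed any number $m\ge k$ of clusters. In particular, no such linkage improves on the worst-case diameter guarantee of single linkage by more than a factor of 2.
- For *strict* linkages (Definition 1) the bound holds, up to a factor $1-\epsilon$, for every run. It does so even on metrics within a factor $1+\epsilon$ of a Euclidean one (Theorem 7).
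- Every inversion-free linkage has runs with ratio $\Omega(k)$ for $k$-median and $\Omega(k^2)$ for $k$-means (Theorem 8). Thus the failure is not confined to a few outlying points.
- Complete linkage and minimax linkage have ratio $\Omega(k)$, for every run, in Euclidean space of dimension polynomial in $k$ and in every infinite-dimensional normed space (Theorem 9).
- For all $n>k$, the best worst-case ratio of an inversion-free linkage on at most $n$ points is $\Theta(\min\{k,\log(n-k+1)\})$, for radius and for diameter (Theorem 12). The upper bound here is due to [3].

Our lower bounds do not cover the sequential algorithm for linkages with inversions, such as centroid linkage. For exactly Euclidean inputs we treat only complete and minimax linkage.

**Techniques.** We take from [3] the idea of placing points on levels and repeatedly merging a cluster with a shifted copy of itself. The levels form a cheap clustering, while the merged clusters spread over more and more levels. The difficulty is that each cluster also has unshifted copies, and merging with one of those would do no harm. In [3] the shifted copy is made attractive by one short edge between two extreme points. This is tailored to complete linkage, and another linkage could detect the edge and avoid it.

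We instead make the harmless merge and the harmful merge *isometric*. We order the points and let the distance between an earlier and a later point depend on their difference in levels minus $\frac12$. A copy shifted by $\sigma$ levels then appears to be shifted by $\sigma-\frac12$. So the shifts $0$ and $1$ give the same pair of clusters, with the roles of the two exchanged. Whatever the preferences of the linkage are, one of its favorite shifts is therefore nonzero, and we build that shift into the instance. The absence of inversions lets all clusters perform this merge before anything else happens, so the argument can be repeated.

For the Euclidean bound we return to short edges as in [3]. They form a forest, whose adjacency matrix has small spectral norm. They can therefore be realized by orthogonal perturbations of a line that are much shorter than the line itself.

## 2 Preliminaries

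Let $(P,\mathrm{dist})$ be a metric space with $n$ points. For $C\subseteq P$ put
$$\mathrm{diam}(C)=\max_{p,q\in C}\mathrm{dist}(p,q),\qquad \mathrm{rad}(C)=\min_{c\in C}\max_{p\in C}\mathrm{dist}(c,p).$$
The diameter or radius of a clustering is the maximum over its clusters. We write $D_k$ and $R_k$ for the smallest diameter and radius of a partition of $P$ into at most $k$ clusters. Since $\mathrm{rad}\le\mathrm{diam}\le2\,\mathrm{rad}$, every clustering $\mathscr C$ satisfies
$$\mathrm{diam}(\mathscr C)\ge\alpha D_k\quad\Longrightarrow\quad\mathrm{rad}(\mathscr C)\ge\tfrac{\alpha}{2}R_k. \tag{1}$$
Logarithms are to base 2.

A cluster comes with the unordered binary tree that records how it was built. For disjoint clusters $A,B$, the distances between a point of $A$ and a point of $B$ are called *cross distances*. Two pairs $\{A,B\}$ and $\{A',B'\}$, possibly in different spaces, are *congruent* if an isometry $A\cup B\to A'\cup B'$ maps the first two clusters, with their trees, onto the second two in either order.

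▶ **Definition 1.** A *linkage* is a real function $f$ on unordered pairs of disjoint clusters that takes equal values on congruent pairs. A *run* of $f$ is a sequence $\mathscr C_n,\dots,\mathscr C_1$ that starts with the singletons and in each step merges a pair of smallest value. The linkage is

- *inversion-free* if, in every run on every finite metric space, the values of the merged pairs are nondecreasing;
- *strict* if adding the same positive constant to all cross distances of a pair always strictly increases its value.

An asymmetric score that is minimized over ordered pairs fits this definition after taking the smaller of its two values.

Single, complete and average linkage are the minimum, maximum and mean of the cross distances. Complete linkage has the same runs as $\mathrm{diam}(A\cup B)$ [7]. Weighted average linkage is the mean in which a point at depth $t$ of its tree has weight $2^{-t}$. Ward's linkage is $w(A\cup B)-w(A)-w(B)$, where $w(C)=\frac1{|C|}\sum_{\{p,q\}\subseteq C}\mathrm{dist}(p,q)^2$. These five linkages are strict. Minimax linkage is $\mathrm{rad}(A\cup B)$.

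All six are reducible [5, 16]: if $f(A,B)\le\min\{f(A,C),f(B,C)\}$, then $f(A\cup B,C)\ge\min\{f(A,C),f(B,C)\}$. Hence they are inversion-free. Our lower bounds use the absence of inversions only through the next lemma.

▶ **Lemma 2.** *Let $f$ be inversion-free, and suppose that a run has reached a clustering in which every pair has value at least $\tau$. Take any family of disjoint pairs of value exactly $\tau$. The run can be continued by merging these pairs in any order, and throughout this process every pair of current clusters has value at least $\tau$.*

**Proof.** While all values are at least $\tau$, a pair of value $\tau$ may be merged. After such a merge all values are again at least $\tau$, since otherwise the next step would be an inversion. The values of the remaining pairs of the family have not changed. ◀

## 3 Lower Bounds for Inversion-Free Linkages

Our instances are determined by integers $m\ge1$ and $h\ge0$, integer *shifts* $s_1,\dots,s_h$, and two reals $M,\eta\ge0$. The main theorem uses $M=\eta=0$. Positive values are needed only to remove ties and to approach a Euclidean metric.

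The point set is $P=\{0,\dots,m\}\times\{0,1\}^h$. We write points as $p=(i,b_h,\dots,b_1)$ and let $\prec$ be the lexicographic order, read from left to right. The *level* of $p$ is
$$x(p)=\sum_{l=1}^h s_lb_l .$$

For $0\le j\le h$, a *$j$-block* is a set of $2^j$ points obtained by fixing $i,b_h,\dots,b_{j+1}$. It is an interval of $\prec$, and its *offset* is $\sum_{l>j}s_lb_l$. Two $j$-blocks are *siblings* if their union is a $(j+1)$-block. As a cluster, a block carries the tree of its sub-blocks. Let $\mathscr B_j$ be the partition into $j$-blocks. Thus $\mathscr B_0$ consists of the singletons and $\mathscr B_h$ has $m+1$ clusters.

Let $\lambda(p,q)$ be the smallest $j$ for which $p$ and $q$ share a $j$-block, and $h+1$ if there is none. This is an ultrametric. For $p\prec q$ define
$$\rho(p,q)=\left|x(q)-x(p)-\tfrac12\right|+\tfrac12,\qquad \mathrm{dist}(p,q)=\sqrt{M^2+\rho(p,q)^2}+\eta\,\lambda(p,q).$$
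Both functions are extended symmetrically, with value $0$ for $p=q$.

▶ **Theorem 3.** *Let $f$ be an inversion-free linkage and let $m\ge k\ge1$. There is a set of at most $(m+1)2^{k-1}$ real numbers, with the metric $\lceil|z-z'|\rceil$, such that $D_k=R_k=1$ and some run of $f$ satisfies*
$$\mathrm{diam}(\mathscr C_m)\ge k\qquad\text{and}\qquad\mathrm{rad}(\mathscr C_m)\ge k/2 .$$

### 3.1 A Lower Bound for Diameter and Radius

We first identify the metric.

▶ **Lemma 4.** *There are distinct reals $z(p)$ with $\rho(p,q)=\lceil|z(p)-z(q)|\rceil$. Both $\rho$ and $\mathrm{dist}$ are metrics, and $|x(p)-x(q)|\le\rho(p,q)\le|x(p)-x(q)|+1$.*

**Proof.** Let $z(p)=x(p)-\frac1n|\{q: q\prec p\}|$. Take $p\prec q$ and put $\Delta=x(q)-x(p)$. Then $z(q)-z(p)=\Delta-\theta$ for some $0<\theta<1$. So $\lceil|z(q)-z(p)|\rceil$ equals $\Delta$ if $\Delta\ge1$ and $1-\Delta$ if $\Delta\le0$. In both cases this is $\rho(p,q)$, and the two inequalities follow.

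Rounding up preserves the triangle inequality, so $\rho$ is a metric. The first summand of $\mathrm{dist}$ is the $\ell_2$-combination of $\rho$ with $M$ times the discrete metric, and the second is a multiple of an ultrametric. ◀

The pairs with $\rho=1$ form a unit interval graph in which each level is a clique and consecutive levels are joined according to $\prec$. This layered form is familiar from graph theory [15]. What we need from it is a symmetry.

Let $X\prec Y$ be two $j$-blocks with $j<h$, and let $\sigma$ be the offset of $Y$ minus the offset of $X$. Identify each block with $\{0,1\}^j$ through its last $j$ bits, and write $y(a)=\sum_{l\le j}s_la_l$. Under this identification $X$ and $Y$ have the same tree and the same internal distances, which do not depend on $s_{j+1},\dots,s_h$. For $a\in X$ and $b\in Y$ we have
$$\rho(a,b)=\left|\sigma+y(b)-y(a)-\tfrac12\right|+\tfrac12 . \tag{2}$$
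Moreover, $\lambda$ is constant on $X\times Y$. It equals $j+1$ for siblings and is at least $j+2$ otherwise.

Now fix $f$, $M$, $\eta$ and $s_1,\dots,s_j$. For $\sigma\in\mathbb Z$ let $F_j(\sigma)$ be the value of $f$ on two sibling $j$-blocks in an instance with $s_{j+1}=\sigma$. By the above, this depends neither on the sibling pair nor on the later shifts.

▶ **Lemma 5.** *Every linkage satisfies $F_j(\sigma)=F_j(1-\sigma)$ for all $\sigma\in\mathbb Z$.*

**Proof.** We have
$$\left|\sigma+y(b)-y(a)-\tfrac12\right|=\left|(1-\sigma)+y(a)-y(b)-\tfrac12\right| .$$
Map the first block of the pair with shift $\sigma$ to the second block of the pair with shift $1-\sigma$, and the second block to the first, keeping the last $j$ bits. This preserves trees and internal distances. By (2) and the identity above it also preserves cross distances. So the two pairs are congruent. ◀

We let the linkage choose the shifts. Fix an integer *budget* $W\ge0$ and set $r_0=W$. For $j=0,1,\dots$, as long as $r_j\ge1$, choose a **nonzero** minimizer $s_{j+1}$ of $F_j$ on $\{-r_j,\dots,r_j\}$, and put
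$$\tau_j=F_j(s_{j+1}),\qquad r_{j+1}=r_j-|s_{j+1}| .$$
A nonzero minimizer exists because $F_j(0)=F_j(1)$. The procedure ends after at most $W$ steps, and the absolute values of the shifts then sum to $W$.

We call this sequence, and each of its initial parts, *adapted to $f$*. In an instance with adapted shifts the offsets of any two $j$-blocks differ by at most $\sum_{l>j}|s_l|\le r_j$. Hence, for $j<h$,
$$F_j(\sigma)\ge\tau_j\quad\text{whenever $\sigma$ is the offset difference of two $j$-blocks.} \tag{3}$$

▶ **Lemma 6.** *Let $f$ be inversion-free, let $\eta=0$, and let $s_1,\dots,s_h$ be adapted to $f$. Then some run of $f$ passes through $\mathscr B_0,\mathscr B_1,\dots,\mathscr B_h$.*

**Proof.** Every run starts at $\mathscr B_0$. Suppose that a run has reached $\mathscr B_j$ with $j<h$. Since $\eta=0$, two $j$-blocks with offset difference $\sigma$ are congruent to a sibling pair with shift $\sigma$. By (3) their value is at least $\tau_j$. The sibling pairs are disjoint and have value exactly $\tau_j$. By Lemma 2 the run can merge all of them, which leads to $\mathscr B_{j+1}$. ◀

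**Proof of Theorem 3.** Take $M=\eta=0$ and the whole adapted sequence for the budget $W=k-1$. Then $h\le k-1$, so there are at most $(m+1)2^{k-1}$ points. By Lemma 4 the metric has the stated form.

The highest and the lowest level differ by $\sum_l|s_l|=k-1$. So there are at most $k$ levels, and distinct points on the same level have distance $1$. As $n>k$ and all nonzero distances are at least $1$, we get $D_k=R_k=1$.

In the run from Lemma 6 we have $\mathscr C_{m+1}=\mathscr B_h$. Thus $\mathscr C_m$ contains the union of two $h$-blocks $X\prec Y$. Every $h$-block meets both the highest and the lowest level. For $p\in X$ on the highest level and $q\in Y$ on the lowest we have $\rho(p,q)=W+1=k$. The claim for the radius follows from (1). ◀

For the five strict linkages of Section 2 one can use the same instance, namely $s_j=1$ for all $j$. For single linkage, $\sigma=1$ gives a cross pair with the smallest possible value $\rho=1$. The formulas of the other four are convex and nondecreasing in the cross distances, which are convex in $\sigma$. So $F_j$ is convex, and by Lemma 5 it is minimal at $\sigma=1$.

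Theorem 3 resolves ties in our favor. For strict linkages this is unnecessary, as we prove in Appendix A.

▶ **Theorem 7.** *Let $f$ be strict and inversion-free, let $m\ge k\ge1$ and $0<\epsilon<1$. There are metric spaces of each of the following two kinds on which every run of $f$ satisfies $\mathrm{diam}(\mathscr C_m)\ge(1-\epsilon)k\,D_k$ and $\mathrm{rad}(\mathscr C_m)\ge(1-\epsilon)\frac k2R_k$:*

1. *a space with at most $(m+1)2^{k-1}$ points;*
2. *a space with at most $(m+1)2^{O(k/\epsilon^2)}$ points whose distances are within a factor $1+\epsilon$ of those of a Euclidean point set.*

*If $f$ is continuous in the distances, the bounds survive all sufficiently small perturbations of these metrics.*

### 3.2 A Lower Bound for Sum-Based Cost

For $\nu\in\{1,2\}$ let
$$\mathrm{cost}_\nu(\mathscr C)=\sum_{C\in\mathscr C}\ \min_{c\in C}\ \sum_{p\in C}\mathrm{dist}(p,c)^\nu .$$
These are the $k$-median and $k$-means objectives. Let $\mathrm{opt}_\nu(k)$ be the minimum over partitions into at most $k$ clusters. The level of a random point is the endpoint of a random walk. We now continue the construction until the standard deviation of this walk, rather than its range, is of order $k$.

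▶ **Theorem 8.** *Let $f$ be inversion-free, let $m\ge k\ge4$, and put $K=\lfloor k/4\rfloor$. There is a metric space on which some run of $f$ satisfies*
$$\mathrm{cost}_\nu(\mathscr C_m)\ge(K/48)^\nu\,\mathrm{opt}_\nu(k)>0\qquad\text{for }\nu=1,2 .$$
*If $f$ is also strict, there is a space on which this holds for every run.*

**Proof.** Let $M=0$ and $W=K^2$. Take $\eta=0$ for the first claim and $\eta=1/(W+1)$ for the second. The whole adapted sequence satisfies $\sum s_l^2\ge\sum|s_l|=K^2$. Cut it at the first index $h$ with $\sum_{l\le h}s_l^2\ge K^2$. Since $h\le W$, Lemma 4 gives
$$|x(p)-x(q)|\le\mathrm{dist}(p,q)\le|x(p)-x(q)|+2 .$$
By Lemma 6, or by Lemma 14 in the strict case, each cluster of $\mathscr C_m$ is a union of $h$-blocks. We use the standard inequality $\mathbb E S^4\le3(\mathbb ES^2)^2$ for a weighted sum $S$ of independent uniform signs.

*The cost of $\mathscr C_m$.* For a uniformly random point of an $h$-block let $Y=\sum_{l\le h}s_l(b_l-\frac12)$. This is its level minus a constant, and $\mathbb EY^2\ge K^2/4$. Hölder's inequality gives $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$, and hence
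$$\mathbb E|Y|\ge\sqrt{\mathbb EY^2/3}\ge K/4 .$$
Since $Y$ is symmetric, $\mathbb E|Y-t|\ge\mathbb E|Y|$ for every real $t$. So the mean distance from an $h$-block to any center is at least $K/4$. By Jensen's inequality, $\mathrm{cost}_\nu(\mathscr C_m)\ge n(K/4)^\nu$.

*The optimal cost.* Let $Z(p)=\sum_{l<h}s_l(b_l-\frac12)$. By the choice of $h$, a uniformly random point satisfies $\mathbb EZ^2\le K^2/4$, and so $\mathbb EZ^4\le K^4$. Group the points according to the bit $b_h$, according to whether $Z\ge0$, and according to the number
$$\left\lfloor \frac{K|Z|}{K+|Z|}\right\rfloor\in\{0,\dots,K-1\}.$$
This gives at most $4K\le k$ groups. In each group choose a center $c$ with the smallest $|Z|$. For a point $p$ of the group put $t=|Z(p)|$ and $u=|Z(c)|\le t$. Then $|x(p)-x(c)|=t-u$ and
$$1>\frac{Kt}{K+t}-\frac{Ku}{K+u}=\frac{K^2(t-u)}{(K+t)(K+u)}\ge\frac{t-u}{(1+t/K)^2}.$$
Thus $\mathrm{dist}(p,c)\le3(1+|Z(p)|/K)^2$. Minkowski's inequality gives $\mathbb E(1+|Z|/K)^4\le16$. So the mean squared distance to the centers is at most $144$, and $\mathrm{opt}_\nu(k)\le12^\nu n$. The optimum is positive because $n>k$. ◀

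## 4 Lower Bounds for Complete Linkage in Euclidean Space

Theorem 7 comes arbitrarily close to Euclidean inputs. For the two variants of complete linkage we can reach them exactly.

▶ **Theorem 9.** *Consider complete linkage or minimax linkage, and let $m\ge k\ge1$ and $0<\epsilon<1$. There is a finite set in a Euclidean space, of dimension polynomial in $k/\epsilon$ and $\log m$, on which every run satisfies*
$$\mathrm{diam}(\mathscr C_m)\ge(1-\epsilon)k\,D_k\qquad\text{and}\qquad\mathrm{rad}(\mathscr C_m)\ge(1-\epsilon)\tfrac k2\,R_k .$$
*Such a set also exists in every infinite-dimensional normed space.*

We keep the points, the blocks and $\lambda$ from Section 3, with $h=\lceil(3k/\epsilon)^4\rceil$ and all shifts equal to $1$, but we use a different metric. A $j$-block now occupies $j+1$ consecutive levels. It has a unique *bottom* point on the lowest of them and a unique *top* point on the highest. Its *middle* point is the one with $b_l=1$ for $l\le\lfloor j/2\rfloor$ and $b_l=0$ for $\lfloor j/2\rfloor<l\le j$.

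We mark certain pairs of points and define a nondecreasing function $g$.

- For complete linkage, mark the pair of bottom and top in every $j$-block with $j\ge1$. Let $g(j)=j-1$ and $\mathrm{cost}=\mathrm{diam}$. These pairs are the short edges of [3].
- For minimax linkage, mark the pair of middle and top in every $j$-block with $j$ odd. Let $g(j)=\lfloor j/2\rfloor$ and $\mathrm{cost}=\mathrm{rad}$.

Put $u(p,q)=|x(p)-x(q)|-1$ for marked pairs and $u(p,q)=|x(p)-x(q)|$ for all others. In both cases the pair marked for a $j$-block joins its two halves, and it satisfies
$$u(p,q)=g(j)=g(\lambda(p,q)). \tag{4}$$
For $p\ne q$ define
$$\mathrm{dist}(p,q)^2=4h^{3/2}+u(p,q)^2+\lambda(p,q).$$

▶ **Lemma 10.** *These are the distances of a Euclidean point set.*

**Proof.** Let $E$ be the symmetric matrix with entries $E_{pq}=(x(p)-x(q))^2-u(p,q)^2$. They lie in $[0,2h]$ and vanish outside the marked pairs. For $p\neq q$ we have
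$$\mathrm{dist}(p,q)^2=(x(p)-x(q))^2+\lambda(p,q)+\bigl(4h^{3/2}-E_{pq}\bigr).$$
It suffices to realize each summand as a squared Euclidean distance, since the realizations can be placed in orthogonal subspaces. The first summand comes from a line. The second counts the $j\in\{0,\dots,h\}$ for which $p$ and $q$ lie in different $j$-blocks, and each $j$ is realized by a regular simplex with one vertex per block.

For the third summand, note that the two halves of a block are joined by at most one marked pair, and that different $h$-blocks are not joined at all. By induction the marked pairs form a forest of maximum degree at most $h$. Root each tree of this forest. For a real vector $v$ and a child $p$ with parent $q$, use $2|v_pv_q|\le\sqrt h\,v_p^2+v_q^2/\sqrt h$. Every point has at most one parent and at most $h$ children, so
$$|v^{\mathsf T}Ev|\le2h\sum_{\{p,q\}\text{ marked}}2|v_pv_q|\le2h\cdot2\sqrt h\,\|v\|^2=4h^{3/2}\|v\|^2 .$$
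Hence $\frac12(4h^{3/2}I+E)$ is positive semidefinite. Vectors with this Gram matrix have squared distances $4h^{3/2}-E_{pq}$. ◀

For $0\le j<h$ let $\theta_j=4h^{3/2}+g(j+1)^2+j+1$, and note that $\theta_j\le6h^2$.

▶ **Lemma 11.** *Let $j<h$, and let $A,B$ be disjoint sets, each of which is a $j$-block or a $(j+1)$-block. If they are sibling $j$-blocks, then $\mathrm{cost}(A\cup B)^2\le\theta_j$. Otherwise $\mathrm{cost}(A\cup B)^2\ge\theta_j+1$.*

**Proof.** In the first case $A\cup B$ is a $(j+1)$-block, so $\lambda\le j+1$ inside it. For complete linkage, the only pair in this block with level difference above $j=g(j+1)$ is the pair of bottom and top. For minimax linkage, the level of the middle point differs from all levels of the block by at most $g(j+1)$, except from the top when $j+1$ is odd. In both cases the exceptional pair is marked and has $u=g(j+1)$ by (4). This proves the upper bound.

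In the second case $A$ and $B$ lie in different $(j+1)$-blocks, so $\lambda\ge j+2$ on $A\times B$. Consider a cross pair with level difference at least $g(j+1)$. It satisfies $u\ge g(j+1)$: this is clear if it is unmarked, and it follows from (4) if it is marked. Its squared distance is therefore at least $\theta_j+1$.

It remains to find such pairs. Each of $A$ and $B$ occupies at least $j+1$ consecutive levels. So some cross pair has level difference at least $j$, which settles the diameter. Also, every point of one set differs in level by at least $\lceil j/2\rceil=\lfloor(j+1)/2\rfloor$ from some point of the other, which settles the radius. ◀

**Proof of Theorem 9.** We prove the bounds for every metric on $P$ whose squared distances lie between $\mathrm{dist}^2$ and $(1+\gamma)\,\mathrm{dist}^2$, where $\gamma=1/(8h^2)$.

Suppose that a run has reached $\mathscr B_j$ with $j<h$. Since $(1+\gamma)\theta_j<\theta_j+1$, Lemma 11 shows that it merges sibling $j$-blocks until none are left. So every run reaches $\mathscr B_h$, and $\mathscr C_m$ contains the union of two $h$-blocks. The top of one and the bottom of the other form an unmarked pair, which gives $\mathrm{diam}(\mathscr C_m)\ge h$.

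Cut the range $[0,h]$ of levels into $k$ intervals of length $h/k$. Using $4h^{3/2}+h+1\le9h^{3/2}$ and the choice of $h$, we obtain
$$D_k\le(1+\gamma)\left(\frac hk+3h^{3/4}\right)\le(1+\gamma)(1+\epsilon)\frac hk .$$
As $\gamma\le\epsilon^2$, we have $(1+\gamma)(1+\epsilon)(1-\epsilon)\le1$. This proves the bound for the diameter, and (1) gives the one for the radius.

The Johnson–Lindenstrauss lemma [13] embeds any $n$ Euclidean points into dimension $O(\gamma^{-2}\log n)$ while distorting squared distances by a factor of at most $1+\gamma$. Here this dimension is $O(h^4(h+\log m))$. By Dvoretzky's theorem [9], every finite-dimensional Euclidean space embeds with such a distortion into every infinite-dimensional normed space. Applying these two results to the set from Lemma 10 completes the proof. ◀

## 5 An Optimal Inversion-Free Linkage

The instances of Theorem 3 have exponentially many points, and a bound that covers all inversion-free linkages cannot avoid this. For $n>k\ge1$ and either objective, diameter or radius, let $\alpha_f(n,k)$ be the supremum of the ratio between the cost of $\mathscr C_k$ and the optimal cost. The supremum ranges over all metric spaces with more than $k$ and at most $n$ points, and over all runs of $f$.

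▶ **Theorem 12.** *For both objectives, every inversion-free linkage $f$ satisfies*
$$\alpha_f(n,k)\ge\tfrac18\min\{k,\log(n-k+1)\},$$
*and minimax linkage satisfies $\alpha_f(n,k)=O(\min\{k,\log(n-k+1)\})$.*

The upper bound follows from Theorem 9 and Proposition 12 of [3]. We include a shortened version of their argument to keep the paper self-contained.

▶ **Proposition 13** (following [3])**.** *For $n>k$, every run of minimax linkage satisfies*
$$\mathrm{rad}(\mathscr C_k)\le\min\{2k+2\log k+2,\ \log(n-k)+1\}\cdot D_k .$$

**Proof.** Scale the metric so that $D_k=1$, and fix an optimal $k$-diameter clustering. For an integer $t\ge0$ let $\mathscr H_t$ be the clustering after all merges of value at most $t$. Its clusters have radius at most $t$, and the union of any two of them has radius greater than $t$. If $|\mathscr H_t|\le k$, then $\mathrm{rad}(\mathscr C_k)\le t$.

For $t\ge1$ we have $|\mathscr H_t\cap\mathscr H_{t-1}|\le k$. Otherwise two of these clusters would have their centers in the same optimal cluster, and their union would have radius at most $t$. Every other cluster of $\mathscr H_t$ contains at least two clusters of $\mathscr H_{t-1}$. Therefore
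$$|\mathscr H_t|-k\le\tfrac12\bigl(|\mathscr H_{t-1}|-k\bigr). \tag{5}$$
Starting from $|\mathscr H_0|=n$, this proves the second bound.

Now fix a point, and let $C_t\in\mathscr H_t$ be the cluster containing it. Suppose that $C_t\ne C_{t-1}$ for all $1\le t\le2k$. Then $\mathrm{rad}(C_t)>t-1$ for these $t$. If $C_t$ met the same optimal clusters as $C_{t-2}$, we would get $\mathrm{rad}(C_t)\le\mathrm{rad}(C_{t-2})+1\le t-1$. So the number of optimal clusters met strictly increases along $C_0,C_2,\dots,C_{2k}$ and reaches $k+1$, which is impossible.

Hence each cluster of $\mathscr H_{2k}$ contains a member of $\mathscr H_t\cap\mathscr H_{t-1}$ for some $1\le t\le2k$, and so $|\mathscr H_{2k}|\le2k^2$. Applying (5) another $\lceil\log(2k^2)\rceil$ times proves the first bound. ◀

**Proof of Theorem 12.** The upper bound follows from Proposition 13, because $\mathrm{diam}\le2\,\mathrm{rad}$ and $D_k\le2R_k$.

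For the lower bound let
$$\ell=\max\Bigl\{1,\ \min\bigl\{k,\lfloor\tfrac12\log(n-k+1)\rfloor\bigr\}\Bigr\}\ \ge\ \tfrac14\min\{k,\log(n-k+1)\}.$$
Take the instance of Theorem 3 with both $k$ and $m$ replaced by $\ell$. All its distances are at most $\ell$. Add $k-\ell$ new points, each at distance $\ell$ from every other point. The result is a metric space with more than $k$ points and with $D_k=1$. It has at most $(\ell+1)2^{\ell-1}+k-\ell$ points. This number is $k+1\le n$ if $\ell=1$, and it is at most $4^\ell+k-1\le n$ otherwise.

Follow the run from Theorem 3 on the old points for as long as its merges are permitted in the enlarged space. If this continues until $\ell$ old clusters remain, we have a $k$-clustering of diameter at least $\ell$. Otherwise, at some earlier step, a pair of smallest value contains a new point. Merging that pair creates a cluster of diameter at least $\ell$. In both cases some run has $\mathrm{diam}(\mathscr C_k)\ge\ell$, and (1) gives the bound for the radius. ◀

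## A Lower Bounds for Every Resolution of Ties

We return to the metric of Section 3, now with $\eta>0$. The shifts are adapted to $f$ for the chosen values of $M$ and $\eta$.

▶ **Lemma 14.** *Let $f$ be strict, let $\eta>0$, let $s_1,\dots,s_h$ be adapted to $f$, and let $j<h$.*

1. *Sibling $j$-blocks have value $\tau_j$, and all other pairs of $j$-blocks have a larger value.*
2. *Suppose that $f$ is also inversion-free, and let $\mathscr C$ arise from $\mathscr B_j$ by merging some sibling pairs. Then every pair of clusters in $\mathscr C$, other than a pair of sibling $j$-blocks, has value greater than $\tau_j$.*

*In particular, if $f$ is strict and inversion-free, every run passes through $\mathscr B_0,\dots,\mathscr B_h$.*

**Proof.** Two $j$-blocks with offset difference $\sigma$ arise from a sibling pair with shift $\sigma$ by adding $\eta(\lambda-j-1)$ to all cross distances. This constant is positive unless the blocks are siblings. So the first claim follows from (3) and strictness.

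For the second claim let $\mathrm{dist}'$ be the metric obtained by replacing $\lambda$ with the ultrametric $\min\{\lambda,j+1\}$. Let $i\le j$. Under $\mathrm{dist}'$, sibling $i$-blocks still have value $\tau_i$. Any two $i$-blocks have value at least $\tau_i$, by the argument just given with a nonnegative constant. Applying Lemma 2 for $i=0,\dots,j$ shows that some run under $\mathrm{dist}'$ reaches $\mathscr C$, and that all pairs in $\mathscr C$ have value at least $\tau_j$ under $\mathrm{dist}'$.

Now take $A,B\in\mathscr C$ that are not sibling $j$-blocks. They lie in different $(j+1)$-blocks. So the two metrics agree inside $A$ and inside $B$, while $\mathrm{dist}-\mathrm{dist}'$ is a positive constant on $A\times B$. By strictness, the value of $\{A,B\}$ under $\mathrm{dist}$ exceeds $\tau_j$.

A run that has reached $\mathscr B_j$ must therefore merge sibling $j$-blocks until none are left. ◀

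**Proof of Theorem 7.** For an integer $L\ge1$ let $W=kL-1$ and $\eta=\epsilon/(W+1)$, and take the whole adapted sequence. Then $h\le W$, so $\eta\lambda\le\epsilon$. The levels lie among $kL$ consecutive integers. Grouping them into $k$ intervals of $L$ integers gives $D_k\le M+L+\epsilon$. By Lemma 14 every run reaches $\mathscr B_h$. As in the proof of Theorem 3, it follows that $\mathrm{diam}(\mathscr C_m)\ge W+1=kL$.

For the first space take $M=0$ and $L=1$. For the second take $M=2/\epsilon$ and $L=\lceil(M+1)/\epsilon\rceil$. The bounds on the number of points follow from $h\le kL-1$. In both cases $M+\epsilon\le\epsilon L$, so
$$\frac{\mathrm{diam}(\mathscr C_m)}{D_k}\ge\frac k{1+\epsilon}>(1-\epsilon)k . \tag{6}$$
The bound for the radius follows from (1).

In the second space compare $\mathrm{dist}$ with $e(p,q)=\sqrt{M^2+(x(p)-x(q))^2}$ for $p\ne q$. This is a Euclidean metric, realized in the product of a line and a regular simplex. By Lemma 4 and $\epsilon\,e\ge\epsilon M=2$ we have
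$$e\le\mathrm{dist}\le e+1+\epsilon\le(1+\epsilon)e .$$

Finally, the argument rests on (6) and on finitely many strict inequalities from Lemma 14, each comparing a sibling pair with another pair. If $f$ is continuous, all of them persist under sufficiently small perturbations of the metric. ◀

The first part of Lemma 14 does not require the absence of inversions. It therefore applies to algorithms that work in rounds, such as reciprocal agglomerative clustering [17] and affinity clustering [4], with any strict linkage.

▶ **Corollary 15.** *Let $f$ be a strict linkage, with or without inversions. Consider an algorithm that in each round merges all pairs of mutual nearest neighbors under $f$, or one that in each round joins every cluster with its nearest neighbor. For all $m\ge k\ge1$ and $0<\epsilon<1$ there is a metric space with more than $m$ points on which every clustering with at most $m$ clusters produced by the algorithm has diameter at least $(1-\epsilon)k\,D_k$.*

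**Proof.** Use either construction from the proof of Theorem 7. By the first part of Lemma 14, the unique nearest neighbor of a $j$-block in $\mathscr B_j$ is its sibling, for every $j<h$. So after $h$ rounds the algorithm is at $\mathscr B_h$. Any later clustering with at most $m$ clusters unites two $h$-blocks, and the estimate (6) applies. ◀
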